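# Worst-case rates for individual fixed point residuals in parallel convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel proximal algorithms of Sakurai, Jimba, and Iiduka, each user holds a convex function and a firmly nonexpansive mapping $T_i$. We ask how fast the individual residuals $\|x_n-T_ix_n\|$ decrease for two or more users, Lipschitz objectives, and bounded iterates. For the Krasnosel'skiĭ-Mann type algorithm in Hilbert space, with constant relaxation and steps $(n+1)^{-a}$, $0<a\le1$, the worst case has order $n^{-\min\{a/2,1/4\}}$. It becomes $n^{-a/4+o(1)}$ if the steps may oscillate below this envelope. For feasibility problems in $\mathbb R^d$, $d\ge4$, the worst-case exponent is $1/4+\Theta(1/d)$. The order $n^{-1/4}$ occurs exactly when $d\gtrsim\log n$, whereas affine mappings need $d\gtrsim\sqrt n$. The Halpern type algorithm can pass the barrier $n^{-1/4}$. For infinite-dimensional feasibility problems, its reflected version is exactly minimax among deterministic parallel methods.

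**Keywords.** Common fixed point; Halpern algorithm; Krasnosel'skiĭ-Mann algorithm; Last iterate; Parallel algorithm.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 65K05, 90C25.

## 1. Introduction

This paper concerns the two parallel algorithms of Sakurai, Jimba, and Iiduka [13] for minimizing $\sum_{i=1}^I f_i$ over the common fixed points of firmly nonexpansive mappings $T_1,\dots,T_I$. A central step in their analysis shows that each residual $\|x_n-T_ix_n\|$ tends to zero, at least along a subsequence. These residuals also form the stopping test in [8]. We ask how large their root mean square
$$r(x_n):=\Big(\frac1I\sum_{i=1}^I\|x_n-T_ix_n\|^2\Big)^{1/2}$$
can be after $n$ iterations.

Consider first $f_i=0$, constant relaxation, and a starting point within distance one of the feasible set. For one mapping, the Krasnosel'skiĭ-Mann residual has worst-case order $n^{-1/2}$, attained already in the plane [3, 7]. See [4, 9] for normed spaces and inexact iterations. The best deterministic method achieves $1/(n+1)$ [10, 11]. Applied to several mappings, these results bound the *average* of the vectors $x_n-T_ix_n$, in which the users' errors can cancel. They give only $r(x_n)=O(n^{-1/4})$ for the Krasnosel'skiĭ-Mann iteration.

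One might expect this loss to be an artifact of the proof. The best of the first $n$ iterates satisfies $r=O(n^{-1/2})$. So does the last iterate if the $T_i$ are projections or proximity operators, since the algorithm is then gradient descent on a mean of Moreau envelopes. For cyclic products of linear projections, Evron et al. [6] obtained a bound of the form $\min\{n^{-1/4},\sqrt{d/n}\}$, and Reich and Zalas [12] proved the dimension-free rate $o(n^{-1/2})$. Upper bounds for compositions of nonlinear mappings appear in [1].

We show that the loss is real for the parallel algorithm whenever $I\ge2$. Theorem 3.1 gives sharp exponents in Hilbert space for Lipschitz objectives and bounded iterates, and shows that oscillating steps can halve the exponent. Theorem 3.2 treats feasibility problems in $\mathbb R^d$ with constant relaxation. There, nonlinear mappings reach the order $n^{-1/4}$ in exponentially smaller dimension than affine ones, and the uniform bound $O(n^{-1/2})$ fails already in $\mathbb R^8$. Theorem 3.3 gives the sharp order for the Halpern type algorithm with power-law parameters. It also shows that the minimax value $1/(n+1)$ becomes exactly $1/(2\sqrt n)$ for two or more users. As usual in worst-case analysis, the examples may depend on $n$.

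## 2. Mathematical preliminaries

### 2.1. Notation and definitions

Throughout, $H$ and $H_0$ are real Hilbert spaces, and $\mathbb C^m$ is identified with $\mathbb R^{2m}$. We write $a_n\asymp b_n$ if $a_n/b_n$ eventually lies between two positive constants.

A mapping $T$ is *firmly nonexpansive* if $2T-\mathrm{Id}$ is nonexpansive. Equivalently, $B:=\mathrm{Id}-T$ satisfies $\|Bx-By\|^2\le\langle Bx-By,x-y\rangle$. For a continuous convex function $f$, the mapping $\mathrm{Prox}_{\gamma f}=(\mathrm{Id}+\gamma\partial f)^{-1}$ is firmly nonexpansive [2]. It is the identity when $\gamma=0$.

### 2.2. Main problem

Fix $I\ge2$. We consider the problem of [13] with Lipschitz objectives.

**Problem 2.1.** Suppose that, for $i=1,\dots,I$,

- (A1) $T_i:H\to H$ is firmly nonexpansive, and $X:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$;
- (A2) $f_i:H\to\mathbb R$ is convex and $1$-Lipschitz.

Minimize $\sum_i f_i$ over $X$.

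Put
$$A_i:=\mathrm{Id}-T_i,\quad A:=\frac1I\sum_iA_i,\quad S_\gamma:=\frac1I\sum_iT_i\,\mathrm{Prox}_{\gamma f_i},\quad V_\gamma:=\mathrm{Id}-S_\gamma .$$
Each $S_\gamma$ is nonexpansive, $V_0=A$, and $\|Ax\|\le r(x)$.

**Lemma 2.1.** *For $x,y\in H$, $x^\star\in X$, and $\gamma,\gamma'\ge0$, the following hold:*

- (i) *Both $|r(x)-r(y)|^2$ and $\|Ax-Ay\|^2$ are at most $\langle Ax-Ay,x-y\rangle$. In particular, $r(x)^2\le\langle Ax,x-x^\star\rangle$.*
- (ii) $\frac34\|V_\gamma x-V_\gamma y\|^2\le\langle V_\gamma x-V_\gamma y,x-y\rangle$.
- (iii) $\|V_\gamma x-V_{\gamma'}x\|\le|\gamma-\gamma'|$.

*Proof.* (i) Both quantities are at most $\frac1I\sum_i\|A_ix-A_iy\|^2$. Apply (A1).

(ii) Write $J=\mathrm{Prox}_{\gamma f_i}$, $p=(x-Jx)-(y-Jy)$, and $q=A_iJx-A_iJy$. Firm nonexpansivity gives $\langle x-y,p\rangle\ge\|p\|^2$ and $\langle x-y-p,q\rangle\ge\|q\|^2$. Hence
$$\langle x-y,p+q\rangle\ge\|p\|^2+\langle p,q\rangle+\|q\|^2\ge\tfrac34\|p+q\|^2 .$$
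Average over $i$ and use the convexity of $\|\cdot\|^2$.

(iii) Let $\gamma>\gamma'$ and $p=\mathrm{Prox}_{\gamma f_i}x$. Then $x=p+\gamma g$ with $g\in\partial f_i(p)$ and $\|g\|\le1$. Since $p=\mathrm{Prox}_{\gamma'f_i}(p+\gamma'g)$, we get $\|p-\mathrm{Prox}_{\gamma'f_i}x\|\le\gamma-\gamma'$. Apply $T_i$ and average. ∎

All our examples use the following construction. Choose vectors $\zeta_1,\dots,\zeta_I$ in the unit ball of a Euclidean space $K$ with $\sum_i\zeta_i=0$, and put $q:=\frac1I\sum_i\|\zeta_i\|^2$. We can have $q\ge2/3$ with $K=\mathbb R$, and $q=1$ with $K=\mathbb R^2$.

**Lemma 2.2.** *Let $(R,E):H_0\to H_0\times\mathbb R$ be nonexpansive. On $H=H_0\times K$, the mappings*
$$T_i(x,y):=\tfrac12\big(x+Rx,\;y+E(x)\zeta_i\big)$$
*are firmly nonexpansive. Their mean is $(x,y)\mapsto\frac12(x+Rx,y)$, and*
$$4r(x,y)^2=\|x-Rx\|^2+\|y\|^2+qE(x)^2. \tag{2.1}$$

*Proof.* The mapping $(2T_i-\mathrm{Id})(x,y)=(Rx,E(x)\zeta_i)$ is nonexpansive. The two formulas follow from $\sum_i\zeta_i=0$. ∎

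We identify $H_0$ with $H_0\times\{0\}$. If the $f_i$ depend only on the first component, then $S_\gamma$ leaves $H_0$ invariant.

## 3. Residuals of the parallel algorithms

### 3.1. Krasnosel'skiĭ-Mann type algorithm

**Algorithm 1** [13]. Given $x_0\in H$, $\alpha_k\in[0,1]$, and $\gamma_k>0$, set
$$x_{k+1}:=\alpha_kx_k+(1-\alpha_k)S_{\gamma_k}x_k .$$

Write $\beta_k:=1-\alpha_k$. We normalize the boundedness hypothesis of [13] as follows.

**Assumption 3.1.** There is $x^\star\in X$ with $\|x_k-x^\star\|\le1$ for $0\le k\le n$.

A general radius $D$ and Lipschitz constant $L$ reduce to this case on replacing $r$ by $r/D$ and $\gamma_k$ by $L\gamma_k/D$. In all our examples, $x^\star$ solves Problem 2.1.

For given parameters, let $W_n$ be the supremum of $r(x_n)$ over all Hilbert spaces, instances of Problem 2.1, and starting points satisfying Assumption 3.1.

**Theorem 3.1.** *The following hold for Algorithm 1.*

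(i) *If $0\le\ell<n$ and $s:=\sum_{k=\ell}^{n-1}\beta_k\ge1$, then*
$$W_n^2\le\sqrt{\frac3s}+\min\Big\{\gamma_n+\sum_{k=\ell}^{n-1}|\gamma_{k+1}-\gamma_k|,\ \ 3\sqrt s\max_{\ell\le k<n}\gamma_k\Big\}.$$

(ii) *If $s:=\sum_{k=0}^{n-1}\beta_k\ge1$, then*
$$W_n^2\ge\max\Big\{\frac1{30\sqrt s},\ \frac14\min\{\tfrac12,\gamma_0,\dots,\gamma_{n-1}\}\Big\}.$$

(iii) *If $\limsup_k\alpha_k<1$ and $\gamma_k=(k+1)^{-a}$ with $0<a\le1$, then $W_n\asymp n^{-\min\{a/2,1/4\}}$.*

(iv) *If $\alpha_k\equiv\alpha<1$ and $0<a\le1$, then the supremum of $W_n$ over all steps with $0<\gamma_k\le(k+1)^{-a}$ equals $n^{-a/4+o(1)}$.*

By (i), the upper bound in (iii) holds for all nonincreasing steps below the envelope $(k+1)^{-a}$. The loss in (iv) is therefore due to oscillation. Windows of fixed length in (i) also give $W_n\to0$ whenever $\limsup_k\alpha_k<1$ and $\gamma_k\to0$.

Next, let $W_n(d)$ be the same supremum restricted to $H=\mathbb R^d$ and $f_i=0$. Let $W_n^{\mathrm{aff}}(d)$ be its further restriction to affine $T_i$.

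**Theorem 3.2.** *There is an absolute constant $c>0$ such that, if $\alpha_k\equiv\alpha$, $s:=(1-\alpha)n\ge2$, and $d\ge4$, then*
$$c\,s^{-\frac14-\frac{3}{4\lfloor d/2\rfloor}}\le W_n(d)\le 6\,s^{-\frac14-\frac1{4(d+1)}}, \tag{3.1}$$
$$c\min\{\sqrt{d/s},\,s^{-1/4}\}\le W_n^{\mathrm{aff}}(d)\le\min\{\sqrt{d/s},\,s^{-1/4}\}. \tag{3.2}$$
*The lower bound in (3.1) holds for piecewise linear mappings with two pieces.*

Thus, as $s\to\infty$, we have $W_n(d)\asymp s^{-1/4}$ if and only if $d/\log s$ stays bounded away from zero. For affine mappings, the corresponding ratio is $d/\sqrt s$. In $\mathbb R^8$, affine mappings give the order $s^{-1/2}$, while $W_n(8)\ge c\,s^{-7/16}$.

#### 3.1.1. Proof of Theorem 3.1

*Proof of (i).* Translate so that $x^\star=0$. Choose comparison steps $\gamma_k'\ge0$ and put
$$\varepsilon:=\max_{\ell\le k<n}|\gamma_k-\gamma_k'|,\qquad\eta:=\sum_{k=\ell}^{n-1}|\gamma'_{k+1}-\gamma'_k|,$$
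$$v_k:=V_{\gamma_k'}x_k,\qquad t_k:=\sum_{j=\ell}^{k-1}\beta_j,\qquad w_k:=x_k+t_kv_k .$$
Let $\ell\le k<n$. By Lemma 2.1(iii), $x_{k+1}=x_k-\beta_k(v_k+e_k)$ with $\|e_k\|\le\varepsilon$. Put $p:=V_{\gamma'_k}x_{k+1}-v_k$. If $\beta_k>0$, then Lemma 2.1(ii) and $\beta_k\le1$ give
$$2\langle p,v_k\rangle+\|p\|^2\le2\varepsilon\|p\|-\frac{\|p\|^2}{2\beta_k}.$$
The vector $u:=x_{k+1}+t_{k+1}v_k$ equals $w_k-\beta_ke_k$. Since $\|x_{k+1}\|\le1$ and $t_{k+1}\le s$,
$$\|u+t_{k+1}p\|^2\le\|u\|^2+2(1+s\varepsilon)t_{k+1}\|p\|-\frac{t_{k+1}^2\|p\|^2}{2\beta_k}\le\|u\|^2+2\beta_k(1+s\varepsilon)^2 .$$
The resulting inequality also holds if $\beta_k=0$, because then $p=0$. Using Lemma 2.1(iii) again,
$$\|w_{k+1}\|\le\big[(\|w_k\|+\beta_k\varepsilon)^2+2\beta_k(1+s\varepsilon)^2\big]^{1/2}+s|\gamma'_{k+1}-\gamma'_k| .$$
We have $\|w_\ell\|\le1$, and $y\mapsto\sqrt{y^2+C}$ is increasing and $1$-Lipschitz on $[0,\infty)$ for $C\ge0$. Induction yields
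$$\|w_n\|\le\big[1+2s(1+s\varepsilon)^2\big]^{1/2}+s\varepsilon+s\eta\le s\big(\sqrt{3/s}+3\sqrt s\,\varepsilon+\eta\big).$$
Moreover, $s\langle v_n,x_n\rangle=\langle w_n,x_n\rangle-\|x_n\|^2\le\|w_n\|$. Lemma 2.1 therefore gives
$$r(x_n)^2\le\langle v_n,x_n\rangle+\gamma_n'\le\sqrt{3/s}+3\sqrt s\,\varepsilon+\eta+\gamma_n' .$$
The choices $\gamma'_k=\gamma_k$ and $\gamma'_k=0$ prove (i). ∎

*Proof of (ii).* We use Lemma 2.2 with $q=1$. The first example relies on the known connection between Krasnosel'skiĭ-Mann iterations and Bernoulli sums [4].

Take $H_0=\ell^2$, $f_i=0$, $(Rx)(j)=x(j+1)$, and $E(x)=x(0)$. Then $(R,E)$ is a linear isometry, and
$$E(x_n)=\sum_{j\ge0}\pi_jx_0(j),$$
where $\pi$ is the law of a sum of independent Bernoulli variables with means $\beta_k/2$, $k<n$. Its variance is at most $s/2$. By Chebyshev's inequality, $\pi$ gives mass at least $3/4$ to a set of at most $2\sqrt{2s}+1\le4\sqrt s$ integers. Hence $\|\pi\|_2^2\ge9/(64\sqrt s)$. For $x_0=\pi/\|\pi\|_2$, Assumption 3.1 holds with $x^\star=0$, and (2.1) gives $r(x_n)^2\ge1/(30\sqrt s)$.

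For the second bound, let $\kappa:=\min\{\frac12,\gamma_0,\dots,\gamma_{n-1}\}$ and take
$$H_0=\mathbb R,\quad Rx=(1-2\kappa)x,\quad E(x)=2\sqrt{\kappa(1-\kappa)}\,x,\quad f_i(x)=\max\{1-x,0\}. \tag{3.3}$$
Then $X=\{0\}$, $r(x)^2=\kappa x^2$, and $S_\gamma x=(1-\kappa)\min\{1,x+\gamma\}$ for $x\le1$. Since $(1-\kappa)(\frac12+\kappa)\ge\frac12$, the interval $[\frac12,1]$ is invariant under $S_\gamma$ for $\gamma\ge\kappa$. Starting at $x_0=1$ gives $r(x_n)^2\ge\kappa/4$. ∎

Part (iii) follows from (ii) and from (i) with $\ell=\lfloor n/2\rfloor$. The upper bound in (iv) follows from (i) with $\ell=n-\lfloor n^a/2\rfloor$.

The remaining lower bounds need two lemmas. In the nonlinear examples, the users disagree only inside a half-space, and the orbit avoids that half-space until just before time $n$. For the rest of Section 3.1, let $\alpha_k\equiv\alpha<1$, $\beta:=1-\alpha$, and $\tau:=\beta/2$.

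**Lemma 3.1.** *Let $U:H_0\to H_0$ be linear with $\|U\|\le1$, let $\|e\|=1$, and let $L\in\{0,1\}$. Put $g(x):=\phi(\langle e,x\rangle)$, where $\phi$ is nondecreasing and $1$-Lipschitz with $\phi(0)=0$. Suppose that $u_0,\dots,u_n$ and $\kappa\in(0,1]$ satisfy*
$$u_{k+1}=(1-2\tau)u_k+\tau(\mathrm{Id}+U)(u_k+L\gamma_ke), \tag{3.4}$$
$$\tau\kappa\sum_{k<n}|g(u_k+L\gamma_ke)|\le\tfrac12g(u_n). \tag{3.5}$$
*Then there is an instance on $H_0\times\mathbb R$, with $0\in X$ and $f_i=-L\langle e,\cdot\rangle$, whose iterates from $x_0=u_0$ satisfy*
$$\max_{k\le n}\|x_k-u_k\|\le\tfrac12g(u_n),\qquad r(x_n)^2\ge\frac{\kappa\,g(u_n)^2}{24}.$$
*If $\|U\|<1$, then $X=\{0\}$.*

*Proof.* Define $Rx:=U(x-\kappa g(x)e)$ and $E(x):=\sqrt\kappa\,g(x)$. For $\delta:=g(x)-g(y)$ we have $\delta\langle e,x-y\rangle\ge\delta^2$. Hence
$$\|Rx-Ry\|^2+\kappa\delta^2\le\|x-y\|^2+(\kappa^2-\kappa)\delta^2\le\|x-y\|^2 .$$
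Apply Lemma 2.2 with $K=\mathbb R$ and $q\ge2/3$. Algorithm 1 is then (3.4) with $R$ in place of $U$. Its update is nonexpansive, so
$$\|x_{k+1}-u_{k+1}\|\le\|x_k-u_k\|+\tau\kappa|g(u_k+L\gamma_ke)| .$$
This proves the first estimate and gives $g(x_n)\ge g(u_n)/2$. The second estimate follows from (2.1). If $\|U\|<1$, then $R$ is a strict contraction, so $X=\{0\}$. ∎

We shall specify $U$ through the eigenvalues of $(1-\tau)\mathrm{Id}+\tau U$. If
$$\lambda=(1-\eta)\exp(\mathrm i\omega),\qquad 0<\eta\le\tau,\qquad\omega^2\le\tau\eta, \tag{3.6}$$
then $|\lambda-(1-\tau)|^2\le(\tau-\eta)^2+\omega^2\le\tau^2-\eta(\tau-\eta)$. Thus $\lambda=1-\tau+\tau\mu$ with $|\mu|\le1$, and $|\mu|<1$ if $\eta<\tau$.

**Lemma 3.2.** *Let $m\ge1$, $0<\theta\le1/4$, and $M>0$ satisfy $M\theta^{-1}(40\theta)^m\le1/2$. Then there is $\xi\in[1,2]^m$ such that $|\xi_j-\xi_l|\ge1/(2m^2)$ for $j\ne l$, and*
$$P(t):=\frac1m\sum_{j=1}^m\cos(2\pi\xi_jt)\le1-8\theta^2\qquad(\theta\le t\le M).$$

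*Proof.* Choose $\xi$ uniformly in $[1,2]^m$. The separation condition fails with probability at most $\binom m2m^{-2}<1/2$.

Put $\Delta(t):=m^{-1/2}\operatorname{dist}(t\xi,\mathbb Z^m)$. This function is $2$-Lipschitz, and $1-P(t)\ge8\Delta(t)^2$. For $0\le t\le1/4$ we have $\Delta(t)\ge t$, so it remains to treat $[1/4,M]$.

For fixed $t\ge1/4$, the coordinates of $t\xi$ modulo $1$ are independent, with densities at most $\lceil t\rceil/t\le4$. A ball of radius $2\theta\sqrt m$ in $\mathbb R^m$ has volume at most $(10\theta)^m$. Hence $\Delta(t)<2\theta$ has probability at most $(40\theta)^m$.

Cover $[1/4,M]$ by at most $M/\theta$ consecutive intervals of length $\theta$, starting at $1/4$. With probability at least $1/2$, we have $\Delta\ge2\theta$ at all their midpoints, and so $\Delta\ge\theta$ on their union. Both requirements therefore hold with positive probability. ∎

*Proof of the lower bound in (iv).* Fix $m>1+4/a$. Constants in this proof may depend on $m$ and $\tau$, and $n$ is large. Put
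$$\gamma:=n^{-a},\qquad\nu:=\frac{\sqrt{\tau\gamma}}{4\pi},\qquad\theta:=(2\cdot40^mn)^{-1/(m-1)} .$$
Then $\sqrt\gamma=o(\theta^2)$. Apply Lemma 3.2 with $M=n$, and set $\omega_j:=2\pi\nu\xi_j$. By (3.6), the numbers $\lambda_j:=(1-\gamma)\exp(\mathrm i\omega_j)$ define a diagonal operator $U$ on $H_0=\mathbb C^m$ with $\|U\|<1$. Take $L=1$, $e=m^{-1/2}(1,\dots,1)$, and
$$\gamma_k:=\frac\gamma4\big(3+P(\nu(n-k))\big)\in[\gamma/2,\gamma]\qquad(k<n).$$
These steps lie below the required envelope.

Write $\gamma_k=\sum_\omega c_\omega\exp(\mathrm i\omega(k-n))$, where $\omega$ runs over $0,\pm\omega_1,\dots,\pm\omega_m$, with $c_0=3\gamma/4$ and $c_{\pm\omega_j}=\gamma/(8m)$. A solution of (3.4) is
$$u_k(j)=\frac{\lambda_j-1+2\tau}{\sqrt m}\sum_\omega\frac{c_\omega\exp(\mathrm i\omega(k-n))}{\exp(\mathrm i\omega)-\lambda_j}.$$
For $\omega=\omega_j$, the denominator equals $\gamma\exp(\mathrm i\omega_j)$. By the separation condition and $\xi_j\ge1$, every other denominator has modulus at least a positive constant times $\sqrt\gamma$. With $B:=\tau/(4m)$, we obtain, uniformly in $k$,
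$$\|u_k\|=B+O(\sqrt\gamma),\qquad\langle e,u_k\rangle=BP(\nu(n-k))+O(\sqrt\gamma).$$

Let $\phi(y):=\max\{0,y-B(1-4\theta^2)\}$. For large $n$,
$$g(u_n)\ge3B\theta^2,\qquad0\le g(u_k+\gamma_ke)\le5B\theta^2\quad(k<n),$$
and $g(u_k+\gamma_ke)=0$ whenever $n-k\ge\theta/\nu$. Thus (3.5) holds with $\kappa:=\nu/(4\tau\theta)$, which tends to zero.

Lemma 3.1 gives an instance with $X=\{0\}$ and $\|x_k\|\le B+o(1)\le1$ for $k\le n$. Its squared residual is at least a positive constant times
$$\sqrt\gamma\,\theta^3\asymp n^{-a/2-3/(m-1)} .$$
Since $m$ can be arbitrarily large, (iv) follows. ∎

#### 3.1.2. Proof of Theorem 3.2

*Upper bounds.* Let $x^\star=0$ and $G:=\mathrm{Id}-\beta A$. Then $G$ is nonexpansive and $x_{k+1}=Gx_k$. Lemma 2.1(i) gives $\|Gx\|^2\le\|x\|^2-\beta r(x)^2$, so
$$\beta\sum_{k\ge0}r(G^kx)^2\le\|x\|^2. \tag{3.7}$$
The numbers $\|Ax_k\|=\|x_{k+1}-x_k\|/\beta$ are nonincreasing and bounded by $r(x_k)$. Therefore
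$$\|Ax_k\|^2\le\frac1{\beta(k+1)}. \tag{3.8}$$

Put $\theta:=3s^{-1/(2d+2)}\le3$. The unit ball of $\mathbb R^d$ can be covered by at most $(3/\theta)^d$ balls of radius $\theta$. Hence there is a set $J\subset\{0,\dots,\lfloor n/2\rfloor\}$ with $|J|\ge\frac n2(\theta/3)^d$ such that all $x_j$, $j\in J$, lie in one of these balls.

Let $j^*:=\max J$. For $j\in J$, the index $k:=n-j^*+j$ lies in $[n/2,n]$, and nonexpansivity gives $\|x_n-x_k\|\le\|x_{j^*}-x_j\|\le2\theta$. By (3.7), one of these indices satisfies
$$r(x_k)^2\le\frac1{\beta|J|}\le2s^{-\frac12-\frac1{2d+2}} .$$
For this index, Lemma 2.1(i) and (3.8) give
$$|r(x_n)-r(x_k)|^2\le4\theta\sqrt{2/s}=12\sqrt2\,s^{-\frac12-\frac1{2d+2}} .$$
Since $\sqrt2+(12\sqrt2)^{1/2}<6$, the upper bound in (3.1) follows.

For (3.2), first note that $r(x_n)^2\le\|Ax_n\|\le s^{-1/2}$. The other bound uses a Frobenius norm argument, as in [6]. Affine mappings fixing $0$ are linear, and $h_k:=\frac1I\sum_i\|A_iG^k\|_F^2$ is nonincreasing because $\|G\|\le1$. Summing (3.7) over an orthonormal basis gives $\beta\sum_kh_k\le d$. Hence $r(x_n)^2\le h_n\le d/s$.

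*Lower bounds.* Put $N:=\sqrt{\tau n}=\sqrt{s/2}\ge1$ and $\rho:=1-1/n$. Since $n\ge2$, we have $\rho^{-n}\le4$. By (3.6), each eigenvalue $\rho\exp(\mathrm i\omega)$ with $|\omega|\le N/n$ is allowed. The eigenvalue $\rho^2$ is also allowed, because $0\le1-\rho^2\le2\tau$.

We use Lemma 3.1 with $L=0$, extending $U$ by zero on any unused coordinates. The resulting mappings will be positively homogeneous. Since $\|x_k\|$ is nonincreasing, dividing $x_0$ by a bound for $\|u_0\|$ secures Assumption 3.1.

To prove (3.1), set
$$m:=\lfloor d/2\rfloor-1,\qquad\theta:=\frac{N^{-1/(m+1)}}{40},\qquad\nu:=\frac N{4\pi n},\qquad M:=2\theta^2n\nu .$$
Then $M\theta^{-1}(40\theta)^m=1/(80\pi)$, so Lemma 3.2 applies. On $H_0=\mathbb C^m\times\mathbb R$, use the eigenvalues $\lambda_j:=\rho\exp(2\pi\mathrm i\nu\xi_j)$ and $\rho^2$. Take $\phi(y)=\max\{y,0\}$ and
$$e:=\tfrac1{\sqrt2}\big((m^{-1/2})_j,\,-1\big),\qquad u_k:=\big((m^{-1/2}\lambda_j^{k-n})_j,\ (1-\theta^2)\rho^{2(k-n)}\big).$$
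Then (3.4) holds, $\|u_0\|\le17$, and, for $0\le h\le n$,
$$\sqrt2\,\langle e,u_{n-h}\rangle=\rho^{-h}\big[P(\nu h)-(1-\theta^2)\rho^{-h}\big].$$
This expression equals $\theta^2$ at $h=0$ and never exceeds $4\theta^2$. It is nonpositive for $\theta\le\nu h\le M$ by Lemma 3.2. It is also nonpositive for $\nu h>M$, because then
$$(1-\theta^2)\rho^{-h}\ge(1-\theta^2)(1+2\theta^2)\ge1.$$
Consequently, $\sum_{k<n}g(u_k)\le4(\theta/\nu)g(u_n)$. Condition (3.5) holds with
$$\kappa:=\frac{\nu}{8\tau\theta}=\frac1{32\pi N\theta}<1 .$$
Lemma 3.1 gives an instance in dimension $2m+2\le d$, with two linear pieces. Its squared residual is at least an absolute positive constant times
$$\theta^3/N=40^{-3}N^{-1-3/(m+1)} .$$
This proves the lower bound in (3.1).

To prove (3.2), let $m:=\min\{\lfloor(d-1)/2\rfloor,\lfloor N\rfloor\}$. The normalized Fejér kernel has the form
$$F(h):=\Big|\frac1m\sum_{j=0}^{m-1}\exp(\mathrm ijh/n)\Big|^2=\sum_{j=0}^{m-1}c_j\cos(jh/n),\qquad c_j\ge0,\quad\sum_jc_j=1 .$$
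For $1\le h\le n$, it satisfies $F(h)\le\min\{1,(\pi n/(mh))^2\}$. Hence $\sum_{h=1}^nF(h)\le2\pi n/m$.

On $H_0=\mathbb C^m$, take $\lambda_j:=\rho\exp(\mathrm ij/n)$, $e:=(\sqrt{c_j})_j$, $u_k:=(\sqrt{c_j}\lambda_j^{k-n})_j$, and $\phi(y)=y$. Then $\|u_0\|\le4$ and $g(u_{n-h})=\rho^{-h}F(h)$. Thus (3.5) holds with $\kappa:=m/(16\pi N^2)\le1$. Lemma 3.1 produces linear mappings in dimension $2m+1\le d$ with $r(x_n)^2\ge\kappa/24$. Since $m/N^2$ is at least an absolute positive constant times $\min\{d/s,s^{-1/2}\}$, the proof is complete. ∎

### 3.2. Halpern type algorithm

**Algorithm 2** [13]. Given $x_0$ and anchors $z_1,\dots,z_I$ with mean $z$, set
$$x_{k+1}:=\alpha_kz+(1-\alpha_k)S_{\gamma_k}x_k .$$

**Assumption 3.2.** The points $z,x_0,\dots,x_n$ lie within distance one of some $x^\star\in X$.

For comparison, define an *$n$-round method* as follows. In each round it chooses finitely many points and receives the values of all the $T_i$ there. After $n$ rounds it outputs a point $\hat x$. All its choices are deterministic functions of $x_0$ and the previous answers.

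**Theorem 3.3.**

(i) *Let $\gamma_k=(k+1)^{-a}$ and $\alpha_k=(k+2)^{-b}$ with $0<a<b\le1$. For Algorithm 2, the supremum of $r(x_n)$ over instances of Problem 2.1 satisfying Assumption 3.2 has order $n^{-a/2}$.*

(ii) *Let $H$ be infinite-dimensional and $n\ge1$. Then*
$$\inf_{n\text{-round methods}}\ \sup\ r(\hat x)=\frac1{2\sqrt n},$$
*where the supremum is over mappings satisfying (A1) with $\operatorname{dist}(x_0,X)\le1$. The infimum is attained by $\hat x=x_n$, where*
$$x_{k+1}=\frac{x_0}{k+2}+\frac{k+1}{k+2}\cdot\frac1I\sum_i(2T_i-\mathrm{Id})x_k . \tag{3.9}$$

Iteration (3.9) is Algorithm 2 with $f_i=0$, $z_i=x_0$, and each $T_i$ replaced by its reflection.

#### 3.2.1. Proof of Theorem 3.3

*Proof of (i).* Let $x^\star=0$ and $\delta_k:=\|x_{k+1}-x_k\|$. Lemma 2.1(iii) gives $\|S_{\gamma_k}x_k\|\le2$ for $k\le n$, and in particular $\delta_0\le3$. Subtracting consecutive updates, as in [13, Lemma 3.5], gives
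$$\delta_k\le(1-\alpha_k)\delta_{k-1}+|\gamma_k-\gamma_{k-1}|+3|\alpha_k-\alpha_{k-1}|\le\frac{k+1}{k+2}\delta_{k-1}+4k^{-1-a}$$
for $1\le k\le n$. Multiplying by $k+2$ and summing yields $\delta_n=O(n^{-a})$. Hence
$$r(x_n)^2\le\|Ax_n\|\le\delta_n+3\alpha_n+\gamma_n=O(n^{-a}).$$
For the lower bound, use (3.3) with $z=x_0=1$. The iterates remain in $[\frac12,1]$ up to time $n$, so $r(x_n)^2\ge\frac14\min\{\frac12,n^{-a}\}$. ∎

*Proof of (ii).* The upper bound uses the known potential for the Halpern iteration [5, 11]. Put $a_k:=Ax_k$ and $\Phi_k:=k\|a_k\|^2-\langle a_k,x_0-x_k\rangle$. By (3.9),
$$x_{k+1}-x_k=\frac{x_0-x_{k+1}}{k+1}-2a_k=\frac{x_0-x_k-2(k+1)a_k}{k+2}.$$
Lemma 2.1(i) gives $\|a_{k+1}-a_k\|^2\le\langle a_{k+1}-a_k,x_{k+1}-x_k\rangle$. Use the first expression above in the product with $a_{k+1}$, and the second in the product with $a_k$. This yields $\Phi_{k+1}/(k+1)\le\Phi_k/(k+2)$. Since $\Phi_0=0$, we have $\Phi_n\le0$. For the point $x^\star\in X$ nearest to $x_0$,
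$$r(x_n)^2\le\langle a_n,x_n-x^\star\rangle\le\langle a_n,x_0-x^\star\rangle-n\|a_n\|^2\le\frac1{4n}.$$

For the lower bound, we modify the chain example of Park and Ryu [11] by sending part of its last coordinate into the users' disagreement. Let $x_0=0$ and write $H=H_0\times\mathbb R^2$. Given orthonormal vectors $e_1,\dots,e_{n+1}\in H_0$, put
$$\delta:=(n+1)^{-1/2},\qquad x^\star:=\delta\sum_ke_k,\qquad y_k:=\langle x-x^\star,e_k\rangle .$$
Define $R$ and $E$ by
$$x-Rx=\Big(y_1+\frac{y_{n+1}}n\Big)e_1+\sum_{k=2}^{n+1}(y_k-y_{k-1})e_k,\qquad E(x)=\sqrt{1-n^{-2}}\;y_{n+1}. \tag{3.10}$$
The mapping $R$ sends $(y_1,\dots,y_{n+1})$ to $(-y_{n+1}/n,y_1,\dots,y_n)$ and preserves the orthogonal component. Thus $(R,E)$ is an affine isometry. Apply Lemma 2.2 with $q=1$. Then $x^\star\in X$ and $\|x^\star\|=1$.

Fix a method, and regard its output as a query in round $n+1$. Once the queries of round $t$ are chosen, select a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $H_0$-components of all queries so far. Every query of round $t$ then has $y_k=-\delta$ for all $k\ge t$. By (3.10), its answers depend only on $e_1,\dots,e_t$. All answers are therefore consistent with the final mappings.

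At the output, $y_{n+1}=-\delta$, so the $n+1$ coefficients of $x-Rx$ sum to $-(1+1/n)\delta$. The Cauchy-Schwarz inequality and (2.1) give
$$4r(\hat x)^2\ge\delta^2\Big(\frac{(1+1/n)^2}{n+1}+1-\frac1{n^2}\Big)=\frac1n .$$
This matches the upper bound. ∎

## 4. Conclusion

With two or more users, no choice of parameters in Algorithm 1 guarantees last-iterate residuals of smaller order than $n^{-1/4}$ in Hilbert space. For Lipschitz objectives and bounded iterates, we found the sharp exponents for power-law steps and, under constant relaxation, for steps oscillating below a power law. For feasibility problems with constant relaxation, dimension of order $\log n$ is necessary and sufficient for the order $n^{-1/4}$ to occur. Anchoring with reflected mappings attains the deterministic minimax value $1/(2\sqrt n)$ for feasibility in infinite dimension. The bounds (3.1) do not determine the exact exponent for nonlinear mappings in a fixed dimension, and we leave that question open.
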